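# A Short Proof of Yamanishi's Bound for Distributed Cooperative Bayesian Learning

Claude

*Autonomous unpublished manuscript*

This paper concerns HDCB, Yamanishi's strategy for learning a hierarchical Gaussian distribution with a population of agents and a feedback loop. His main theorem bounds the variation distance between the predictions of HDCB and those of the nondistributed Bayesian strategy. We give a short, self-contained proof. It rests on one observation: adding a single small random number to the output of every agent produces an exact sample from the Bayes posterior. The theorem then follows from the triangle inequality and an elementary estimate for a shifted Gaussian density. The resulting bound is explicit, holds for all sample and population sizes, and is stronger than the original. The same observation bounds the additional logarithmic loss and the averaged variation distance, which Yamanishi left for future study.

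## 1. INTRODUCTION

### 1.1. Problem Statement

Suppose that each of $s$ agents observes $m$ examples from its own Gaussian source, and that the means of the sources are tied together by an unknown hyperparameter. In the strategy HDCB of Yamanishi [14], the agents sample estimates of their means. A population learner (the *p-learner*) then samples an estimate of the hyperparameter and returns it to the agents. This exchange takes place $N$ times. The benchmark is the nondistributed Bayesian strategy NDB, which sees all $sm$ examples.

Let $d(\mathrm{HDCB})$ be the variation distance between the densities with which the two strategies predict unseen data. Theorem 26 of [14] states that, for each training sequence,

$$d(\mathrm{HDCB})\le O\big(e^{-c_1N(\ln m)/\ln(sN)}\big)+O\Big(\frac{N\ln m}{\ln(sN)}\,e^{-c_2N}\Big),\tag{1}$$

where $c_1,c_2>0$ do not depend on $s$, $m$, or $N$. This is the final theorem of [14] and the one with the most involved proof, and we regard it as the main theorem. Our aim is to prove it by the simplest means.

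### 1.2. Previous Work

Yamanishi's framework is a probabilistic counterpart of the population learning of Kearns and Seung [5], and HDCB is a Gibbs sampler [3, 4]. His proof of (1) adapts Rosenthal's analysis of variance component models [12]. It uses two auxiliary subsets of the state space, an estimate for passage from one to the other, a minorizing measure, two tail estimates, and Rosenthal's general convergence bound.

We know of no other published proof of (1), but two standard methods would shorten the original. One is to solve the chain as a Gaussian autoregression. See Roberts and Sahu [11], Diaconis, Khare, and Saloff-Coste [2], and especially Rajaratnam and Sparks [9], who treat a normal hierarchical model with known variances. This requires computing the $N$-step law and comparing Gaussians with unequal covariances.

The other method, which is the closest to ours, is the one-shot coupling of Roberts and Rosenthal [10]. It was developed by Madras and Sezer [6] and by Sixta and Rosenthal [13], and applied to random effects models by Qin and Hobert [7] and by Davis and Hobert [1]. For HDCB it would proceed as follows:

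(1) Two runs share their random numbers, so that the expected distance between them contracts.

(2) The last iteration is treated separately, by a coalescing step or by a theorem converting Wasserstein distance to variation distance. This bounds the distance between the laws of the parameters.

(3) That bound is transferred from the parameters to the predictions.

Our argument compares as follows:

(1)′ The random numbers are shared in every iteration, and the two outputs differ by an explicit shift.

(2)′ The runs never have to meet, and no variation distance between laws of parameters is needed.

(3)′ The shift is inserted directly into the density of the unseen example, whose own noise absorbs it.

The ingredients are known. Sharing random numbers with a stationary run comes from the coupling literature above, and the linear form of the updates underlies [2, 9, 11]. Comparing two Gaussian mixtures by pairing their centers is also standard (see, e.g., [8, Chap. 3]). Our contribution is to show that these alone give (1), with its full dependence on $s$, $m$, and $N$.

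### 1.3. Overview of Results

Section 2 describes the model and contains the whole proof. Theorem 3 gives

$$d(\mathrm{HDCB})=O\big(\sqrt s\,(1+m\sigma_\theta^2/\sigma^2)^{-N}\big),$$

where $\sigma^2$ and $\sigma_\theta^2$ are the variances within and between the sources. It also shows that (1) holds with its second term deleted. Section 3, which is not needed for (1), applies the same argument to other performance measures.

## 2. HIERARCHICAL MODEL

### 2.1. Model

We write $\mathcal N(u,v)$ for the Gaussian distribution with mean $u$ and variance $v$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1=(1,\dots,1)\in\mathbf R^s$. The model is that of [14, Example 21].

ASSUMPTION 1. *The constants $\mu_0\in\mathbf R$ and $\sigma_0,\sigma_\theta,\sigma>0$ are known. The hyperparameter $\mu$, the parameter $\theta=(\theta_1,\dots,\theta_s)$, and the training sequence $D^{sm}=(D_{ij})_{i\le s,\,j\le m}$ are generated by*

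$$\mu\sim\mathcal N(\mu_0,\sigma_0^2),\qquad \theta_i\sim\mathcal N(\mu,\sigma_\theta^2),\qquad D_{ij}\sim\mathcal N(\theta_i,\sigma^2),$$

*the draws at each level being independent given the preceding levels.*

Let $\bar D_i$ be the mean of the $i$th agent's examples and $\bar D$ the mean of all examples. The $\bar D_i$ are sufficient statistics, and given $\mu$ they are independent with law $\mathcal N(\mu,\sigma_\theta^2+\sigma^2/m)$. By Bayes' rule, the posterior law of $\mu$ is therefore

$$\mathcal N\big(w\bar D+(1-w)\mu_0,\ (1-w)\sigma_0^2\big),\qquad w=\frac{s\sigma_0^2}{s\sigma_0^2+\sigma_\theta^2+\sigma^2/m}\in(0,1).\tag{2}$$

An unseen example $y\in\mathbf R^s$ has one coordinate for each agent. Its density is

$$p(y\mid\theta)=(2\pi\sigma^2)^{-s/2}\exp\big(-\|y-\theta\|^2/2\sigma^2\big).$$

Throughout, $E$ denotes expectation with the training sequence held fixed. A strategy $\mathcal S$ with random output $\hat\theta$ predicts with the density $f(y)=E\,p(y\mid\hat\theta)$. NDB draws its output from the posterior, and we call its predictive density $f^*$. The quantity to be bounded is

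$$d(\mathcal S)=\int|f(y)-f^*(y)|\,dy,$$

which is at most $2$.

### 2.2. Algorithms

DEFINITION 2 [14]. HDCB starts from a value $\hat\mu^{(0)}=x$ and performs two steps for each $l=1,\dots,N$:

(1) The agents draw $\hat\theta^{(l)}$ from the posterior law of $\theta$ conditioned on $\mu=\hat\mu^{(l-1)}$.

(2) The p-learner draws $\hat\mu^{(l)}$ from the posterior law of $\mu$ conditioned on $\theta=\hat\theta^{(l)}$.

The output is $(\hat\theta,\hat\mu)=(\hat\theta^{(N)},\hat\mu^{(N)})$.

Define $a,b\in(0,1)$ by

$$a=\frac{\sigma^2}{\sigma^2+m\sigma_\theta^2},\qquad b=\frac{s\sigma_0^2}{\sigma_\theta^2+s\sigma_0^2}.$$

Completing the square in the two conditional densities puts the steps in the form

$$\hat\theta_i^{(l)}=a\,\hat\mu^{(l-1)}+U_i^{(l)},\qquad \hat\mu^{(l)}=\frac bs\sum_{i=1}^s\hat\theta_i^{(l)}+V^{(l)},\tag{3}$$

where the variables $U_i^{(l)}\sim\mathcal N((1-a)\bar D_i,\,a\sigma_\theta^2)$ and $V^{(l)}\sim\mathcal N((1-b)\mu_0,\,(1-b)\sigma_0^2)$ are all independent. We allow $x$ to be random, provided that it is independent of these variables.

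### 2.3. Analysis

THEOREM 3. *Let $\Delta=E|x-\bar D|+|\bar D-\mu_0|+\sigma_0$. For all $s,m,N\ge1$ and each training sequence,*

$$d(\mathrm{HDCB})\le\frac{\Delta}{\sigma}\sqrt s\,a^N.\tag{4}$$

*Moreover, if $sN\ge2$ and $K\ge2$ is any number with $\Delta\le K\sigma\sqrt N$, then*

$$d(\mathrm{HDCB})\le\sqrt2\,K\,e^{-c_1N(\ln m)/\ln(sN)},\qquad c_1=\min\{1,\sigma_\theta^2/\sigma^2\}\ln2.\tag{5}$$

*Remarks.* (1) For a given initial value $x$, take $K=\max\{2,\Delta/\sigma\}$. Then (5) implies Yamanishi's bound (1), with any $c_2>0$. The condition $sN\ge2$ only excludes the case in which (1) is undefined.

(2) The proof in [14] starts instead from a vector $\hat\theta^{(0)}$ whose average is within $\sqrt N$ of $\bar D$, and lets the p-learner move first. This case is also covered. The first move produces, by (3), a random $x$ with $E|x-\bar D|\le\sqrt N+|\bar D-\mu_0|+\sigma_0$. Hence we may take $K=\max\{2,(1+2|\bar D-\mu_0|+2\sigma_0)/\sigma\}$.

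(3) In both cases the training sequence affects $K$ only through $\bar D$, which the proof of [14, Lemma 29] also holds fixed. The constant $c_1$ does not depend on the data at all.

The proof of Theorem 3 uses one lemma.

LEMMA 4. *Let $\mu^*$ be drawn from the posterior law of $\mu$, independently of the run of HDCB, and put*

$$h=a^Nb^{N-1}(\mu^*-x)\mathbf 1.$$

*Then $\hat\theta+h$ has exactly the posterior law of $\theta$.*

*Proof of Lemma* 4. Run (3) again with the same $U$'s and $V$'s, starting from $\mu^*$ instead of $x$. The difference between the two runs is multiplied by $a$ at each step of the agents and by $b$ at each step of the p-learner. So the agents' output in the new run is $\hat\theta+h$.

The new run starts from a marginal of the posterior. If one of $\mu$ and $\theta$ has its posterior law and the other is drawn from its conditional posterior law, then the other has its posterior law too. By induction this holds at every step, and in particular for the output. ∎

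*Proof of Theorem* 3. For any $\theta,v\in\mathbf R^s$,

$$\int|p(y\mid\theta+v)-p(y\mid\theta)|\,dy\le\int_0^1\!\!\int\frac{|\langle y-\theta-tv,\,v\rangle|}{\sigma^2}\,p(y\mid\theta+tv)\,dy\,dt\le\frac{\|v\|}{\sigma}.\tag{6}$$

The first inequality comes from differentiating $p(y\mid\theta+tv)$ in $t$. The second holds because the inner product has law $\mathcal N(0,\sigma^2\|v\|^2)$ under that density.

By Lemma 4, the predictive densities of HDCB and NDB are

$$f(y)=E\,p(y\mid\hat\theta),\qquad f^*(y)=E\,p(y\mid\hat\theta+h).\tag{7}$$

The triangle inequality and (6) give

$$d(\mathrm{HDCB})\le\frac{E\|h\|}{\sigma}\le\frac{\sqrt s\,a^N}{\sigma}\,E|\mu^*-x|.\tag{8}$$

By (2), $E|\mu^*-\bar D|\le|\bar D-\mu_0|+\sigma_0$. Thus $E|\mu^*-x|\le\Delta$, which proves (4).

For (5), write $d=d(\mathrm{HDCB})$ and $c=\min\{1,\sigma_\theta^2/\sigma^2\}$. Bernoulli's inequality gives $m^c\le1+cm\le1/a$, so (4) yields $d/K\le\sqrt{sN}\,m^{-cN}$. Let $\gamma=(\ln2)/\ln(sN)\in(0,1]$. Since $d\le2\le K$,

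$$d/K\le(d/K)^\gamma\le(sN)^{\gamma/2}\,m^{-cN\gamma}=\sqrt2\,e^{-c_1N(\ln m)/\ln(sN)}.\qquad∎$$

## 3. EXTENSIONS

### 3.1. Averaged Losses

The third problem in Section 5 of [14] asks for bounds on two further quantities. One is the variation distance averaged over training sequences. The other is the *additional loss* $L(\mathrm{HDCB})-L^*$. Here $L(\mathrm{HDCB})$ and $L^*$ are the expectations of $-\ln f(y)$ and $-\ln f^*(y)$ over the parameters, the training sequence, and the unseen example. We write $E_{D^{sm}}$ for expectation over the marginal law of the training sequence.

THEOREM 5. *Let $x$ be a constant that does not depend on the data, and put $B^2=(x-\mu_0)^2+\sigma_0^2$. For all $s,m,N\ge1$,*

$$E_{D^{sm}}[d(\mathrm{HDCB})]\le\frac{B}{\sigma}\sqrt s\,a^N,\qquad L(\mathrm{HDCB})-L^*\le\frac{B^2}{2\sigma^2}\,s\,a^{2N}.$$

*Remark.* Let $\ell=sm$ and $s=\Theta(\sqrt\ell)$, so that $a=O(\ell^{-1/2})$. By Theorem 5, the additional loss is $O(\ell^{-3/2})$ for every $N\ge2$. By (4), $d(\mathrm{HDCB})=O(\Delta\,\ell^{-5/4})$ for every $N\ge3$. An iteration takes parallel time $O(s+m)$, so both accuracies are reached in time $O(\sqrt\ell)$. Corollary 27 of [14] states accuracy $O((\ln\ell)/\ell)$ in time $O(\sqrt\ell\ln\ell)$.

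*Proof of Theorem* 5. Averaging the posterior over the training sequence returns the prior, so $E_{D^{sm}}E(\mu^*-x)^2=B^2$. The first bound now follows from (8) and the Cauchy–Schwarz inequality.

Given the training sequence, the unseen example has density $f^*$. Hence the additional loss equals $E_{D^{sm}}\int f^*\ln(f^*/f)\,dy$. Apply Jensen's inequality to (7) and the convex function $(u,v)\mapsto u\ln(u/v)$ on $(0,\infty)^2$. This gives

$$\int f^*\ln\frac{f^*}{f}\,dy\le E\int p(y\mid\hat\theta+h)\ln\frac{p(y\mid\hat\theta+h)}{p(y\mid\hat\theta)}\,dy=\frac{E\|h\|^2}{2\sigma^2}\le\frac{s\,a^{2N}}{2\sigma^2}\,E(\mu^*-x)^2.$$

Averaging over $D^{sm}$ proves the second bound. ∎

### 3.2. Distribution of the Parameters

On the way to (1), Yamanishi bounds the distance between the density $q$ of the output $(\hat\theta,\hat\mu)$ and the joint posterior density $p^*$. We did not need such a bound, but the usual last-step argument [6, 10] recovers one.

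PROPOSITION 6. *For all $s,m,N\ge1$ and each training sequence,*

$$\int|q-p^*|\,d\theta\,d\mu\le\frac{\Delta}{\sigma_\theta}\sqrt s\,a^{N-1/2}.$$

*Proof of Proposition* 6. Under $q$ and $p^*$ the conditional law of $\mu$ given $\theta$ is the same. So the integral equals the variation distance between the laws of $\hat\theta$ and $\hat\theta+h$. Given $x$, $\mu^*$, and the first $N-1$ iterations, these two vectors are Gaussian with covariance $a\sigma_\theta^2I$, and their means differ by $h$. Apply (6) with $\sigma_\theta\sqrt a$ in place of $\sigma$, take expectations, and use $E\|h\|\le\Delta\sqrt s\,a^N$. ∎

## 4. CONCLUDING REMARKS

In the hierarchical Gaussian model, NDB is HDCB started from a posterior draw of the hyperparameter, and a change of starting point merely translates the output. These two facts give Yamanishi's bound in a stronger form, along with bounds on the averaged losses.

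The first fact holds in any hierarchical model, whereas the second depends on the linear updates (3). The argument therefore leaves two cases untreated:

(1) *Unknown variances.* In Rosenthal's setting [12], the starting point affects the scale of later draws as well as their location.

(2) *Non-Gaussian classes.* For the hierarchical Bernoulli model of [14], Lemma 4 would have to be replaced by an estimate of the difference between the two runs.
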